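# Zeroth-order Methods for Weakly Convex and Difference-of-Convex Problems with an Unknown Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for $(\rho,Q)$-weakly convex problems measure stationarity by a scaled Moreau envelope and take the metric $Q$ as an input. Their extensions to relatively weakly convex and difference-of-convex (DC) functions likewise need a Bregman kernel or a DC decomposition. We determine the cost of working without this information. One zeroth-order method reaches $\epsilon$-stationarity for each admissible metric, kernel and DC decomposition with $\tilde O(d\epsilon^{-4})$ noisy function values. It knows none of them, and the bound involves no condition number. Conversely, every randomized algorithm needs $\tilde\Omega(\min\{d\epsilon^{-4},\sqrt d\,\epsilon^{-5}\})$ queries, even if it also receives stochastic gradients. Thus, from polylogarithmic dimension up to $d=\epsilon^{-2}$, the complexity is $\tilde\Theta(d\epsilon^{-4})$, and gradients save at most logarithmic factors.

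***Keywords:*** Zeroth-order methods, weakly convex, Moreau envelope, DC programming, oracle complexity.

## 1 Introduction

The stochastic subgradient method finds a nearly stationary point of a weakly convex function in $O(\epsilon^{-4})$ steps [9], which is optimal in high dimension [3, 18]. The constant depends on the most negative curvature of the objective. To allow different curvatures in different directions, Nazari, Tarzanagh and Michailidis [19] introduced $(\rho,Q)$-weak convexity and measured progress by a scaled Moreau envelope. Their adaptive methods, Fema and Zema, are initialized with the diagonal matrix $Q$ itself. See [2] for a related analysis and [10] for the limits of adaptive learning rates with function values. One would like an adaptive method to deliver the guarantee associated with $Q$ without being told $Q$.

The question extends beyond quadratic metrics. If $f+\phi$ is convex for a known convex kernel $\phi$, mirror descent controls a Bregman version of the envelope [13, 25]. Stochastic DC methods use separate oracles for the two convex components [23]. A black box supplies neither a kernel nor a decomposition.

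Black-box theory has therefore focused on Goldstein stationarity [14, 16], since getting close to a point with a small subgradient is intractable for general Lipschitz functions [15]. For an unknown quadratic metric, this route costs $O(d\epsilon^{-5})$ evaluations. For a general kernel it gives no guarantee (Subsection 2.3), and we know of no earlier polynomial bound.

| Oracle | Result | Kernel | Kernel given? | Queries |
|---|---|---|---|---|
| Gradients | Mirror descent [25] | general | Yes | $O(\epsilon^{-4})$ |
| Values | Zema, as stated in [19] | diagonal quadratic | Yes | $O(d^4\epsilon^{-4})$ |
| Values | [9] with the estimator of [20] | Euclidean | Yes | $O(d\epsilon^{-4})$ |
| Values | [16], via Subsection 2.3 | quadratic | No | $O(d\epsilon^{-5})$ |
| Values | **Corollary 7** | general | No | $\tilde O(d\epsilon^{-4})$ |
| Both | **Theorem 10** | general | No | $\tilde\Omega(\min\{d\epsilon^{-4},\sqrt d\,\epsilon^{-5}\})$ |

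*Table 1: Stochastic query complexity of envelope stationarity. Other problem parameters are suppressed.*

**Contributions.**

(i) *An inequality valid for every envelope.* Lemma 4 bounds the expected gap between a function and any of its envelopes by a relative Fisher information. The bound does not involve the kernel.

(ii) *A zeroth-order method that needs no metric.* Combining this inequality with a known sampling scheme extends the Euclidean weakly convex rate, up to logarithms, to all Lipschitz DC functions.

(iii) *A matching lower bound.* Theorem 10 shows that this rate is optimal for $d\le\epsilon^{-2}$, even among first-order methods. For these methods, not knowing the kernel costs a factor $\tilde\Theta(d)$.

**Outline.** Section 2 defines the stationarity measure. Section 3 presents and analyzes the method, Section 4 proves the lower bound, and Section 5 concludes. Two lemmas are proved in the appendix.

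## 2 Mathematical preliminaries and notations

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|x\|_Q^2=x^\top Qx$. The letter $C$ denotes absolute constants that may change between occurrences. Tildes in $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a vector $z$, put $a(z)=\sqrt{1+\|z\|^2}$ and $\hat z=\nabla a(z)=z/a(z)$. Each derivative of $a$ is bounded independently of the dimension.

### 2.2 Weak convexity, kernels and Moreau envelopes

Let $f:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz and let $\rho>0$.

**Definition 1 (kernel).** A convex function $\phi:\mathbb R^d\to\mathbb R$ is a *$\rho$-kernel* of $f$ if $f+\phi$ is $\rho$-strongly convex.

No smoothness or growth bound is imposed on $\phi$. Let $D_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. On the null set where $\phi$ is not differentiable, any subgradient may be used.

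**Definition 2 (envelope and gap).** For a $\rho$-kernel $\phi$, set
$$f_\phi(x)=\min_y\{f(y)+D_\phi(y,x)\},\qquad \mathcal G_\phi(x)=f(x)-f_\phi(x),$$
and denote the minimizer by $\bar x$. The point $x$ is *$\epsilon$-stationary for $\phi$* if $\mathcal G_\phi(x)\le\epsilon^2/\rho$.

Two cases explain the definition.

*Scaled weak convexity.* Suppose $f$ is $(\rho,Q)$-weakly convex, that is, $f+\frac\rho2\|\cdot\|_Q^2$ is convex, with the normalization $Q\succeq I$. Then $\phi=\rho\|\cdot\|_Q^2$ is a $\rho$-kernel, and $f_\phi$ is the scaled Moreau envelope $f_{1/(2\rho),Q}$ of [19]. Its gradient is $2\rho Q(x-\bar x)$, so strong convexity in the $Q$-norm gives
$$\|\nabla f_{1/(2\rho),Q}(x)\|_{Q^{-1}}^2=4\rho^2\|x-\bar x\|_Q^2\le 8\rho\,\mathcal G_\phi(x).\tag{1}$$

*DC functions.* If $f=g_1-g_2$ with $g_1,g_2$ convex, then $\phi=g_2+\frac\rho2\|\cdot\|^2$ is a $\rho$-kernel for every $\rho>0$. Here $\bar x$ is one step of the proximal DC algorithm, and $\mathcal G_\phi$ is the decrease of its convex model, a standard stopping criterion [1]. By Lemma 3 below, $\epsilon$-stationarity implies
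$$\operatorname{dist}(\nabla g_2(x),\partial g_1(\bar x))\le\rho\|x-\bar x\|\le\sqrt2\,\epsilon .$$
This case covers all continuous piecewise affine functions. One example is the amplitude loss $\big||\langle v,x\rangle|-b\big|$ of robust phase retrieval, which is not weakly convex for $b>0$.

**Lemma 3 (properties of the gap).** If $f$ and $\phi$ are differentiable at $x$, then $w=\bar x-x$ satisfies
$$\tfrac\rho2\|w\|^2\le\mathcal G_\phi(x)\le-\langle\nabla f(x),w\rangle-\tfrac\rho2\|w\|^2.\tag{2}$$
In particular, $\|w\|\le L/\rho$ and $\mathcal G_\phi(x)\le L^2/(2\rho)$.

*Proof.* The function $f+D_\phi(\cdot,x)$ is $\rho$-strongly convex, with value $f(x)$ and gradient $\nabla f(x)$ at $x$. Apply the strong convexity inequality at $\bar x$ and at $x$. ∎

### 2.3 Review of existing approaches

Suppose a differentiable, $\rho$-strongly convex kernel is known. Mirror descent sets $\nabla\phi(x_{t+1})=\nabla\phi(x_t)-\alpha g_t$, where $g_t$ is a stochastic subgradient of norm at most $L$. The three-point identity gives, as in [25],
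$$\mathbb E_t f_\phi(x_{t+1})\le f_\phi(x_t)-\alpha\,\mathcal G_\phi(x_t)+\alpha^2L^2/(2\rho).$$
Hence $O(\rho\Delta L^2\epsilon^{-4})$ subgradients suffice, where $\Delta$ is the initial objective gap.

Without the kernel, one can look for a Goldstein stationary point. At such a point, some convex combination $g$ of subgradients taken within distance $\delta$ has norm at most $\epsilon$. For a quadratic kernel, averaging the weak convexity inequalities gives $\mathcal G_\phi(x)\le2L\delta+\|g\|^2/(2\rho)$. The method of [16] with $\delta\asymp\epsilon^2/(\rho L)$ then uses $O(d\rho\Delta L^3\epsilon^{-5})$ evaluations.

For other kernels this implication fails. Take $f(x)=\big||x|-1\big|$ and $\phi(x)=|x|+x^2/2$. Every $x\in(0,\delta)$, with $\delta<1$, admits $g=0$, yet $\mathcal G_\phi(x)=(1-x^2)/2$.

## 3 Algorithm and convergence analysis

We consider
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\xi\sim P}[F(x,\xi)].$$

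**Assumption 1.** Each $F(\cdot,\xi)$ is $L$-Lipschitz. We can draw independent samples $\xi$ and evaluate $F(\cdot,\xi)$ at two points.

**Assumption 2.** The starting point satisfies $f(x_{\rm in})-\inf f\le\Delta$.

### 3.1 Zeroth-order proximal sampling method

> **Algorithm 1.**
>
> **Input:** $x_{\rm in}$, $L$, a number of iterations $T\ge2$, and a temperature $\tau>0$.
>
> Set $\Lambda=\log(6T^2)$ and $\sigma=\tau/(2L\sqrt\Lambda)$. Draw $x_0\sim\mathcal N(x_{\rm in},\sigma^2I)$.
>
> **For** $t=0,\dots,T-1$:
> 1. Draw $y_t\sim\mathcal N(x_t,\sigma^2I)$.
> 2. Draw $z\sim\mathcal N(y_t,\sigma^2I)$ and $N\sim\mathrm{Poisson}(2)$.
> 3. For $j=1,\dots,N$, draw $\xi_j\sim P$ and $z_j\sim\mathcal N(y_t,\sigma^2I)$. Let $V_j$ be $[F(z_j,\xi_j)-F(z,\xi_j)]/\tau$ clipped to $[-1,1]$.
> 4. With probability $\prod_{j\le N}(1+V_j)/2$, set $x_{t+1}=z$. Otherwise return to step 2.
>
> **Output:** $x_{t^*}$, with $t^*$ uniform on $\{1,\dots,T\}$.

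Steps 2–4 sample approximately from
$$\nu_y(x)\propto\exp\big(-f(x)/\tau-\|x-y\|^2/(2\sigma^2)\big),\qquad y=y_t .$$

The sampling ingredients are known. The outer loop is the proximal sampler [7, 17]. Its implementation from function values follows [11, 12], with the Poisson estimator of [5]. Fisher information guarantees for samplers were developed in [4, 21].

Our contribution here is the next lemma. For smooth functions, a related bound on the gradient norm appears in [8]. Testing a Gibbs measure against a vector field of controlled divergence is an idea used in [26]. We observe that every proximal map has nonnegative divergence, however irregular its kernel is.

**Lemma 4 (gap and Fisher information).** Let $\mu$ be a positive, locally Lipschitz probability density, and put $\mathcal I(\mu)=\mathbb E_\mu\|\nabla f+\tau\nabla\log\mu\|^2$. Then every $\rho$-kernel $\phi$ of $f$ satisfies
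$$\mathbb E_\mu\,\mathcal G_\phi\le\tau d+\frac{\mathcal I(\mu)}{2\rho}.$$

*Proof.* Assume $\mathcal I(\mu)<\infty$, so that $\nabla\mu$ is integrable. Let $\psi$ be the convex conjugate of $f+\phi$. Then $\nabla\psi$ is Lipschitz and $\bar x=\nabla\psi(\nabla\phi(x))$.

Let $\psi_j$ and $\phi_j$ be mollifications of $\psi$ and $\phi$. Both are convex, so
$$\operatorname{div}(\nabla\psi_j\circ\nabla\phi_j)=\operatorname{tr}\big(\nabla^2\psi_j(\nabla\phi_j)\,\nabla^2\phi_j\big)\ge0 .$$
These maps converge to $\bar x$ almost everywhere and are locally uniformly bounded. Hence $w(x)=\bar x-x$ satisfies
$$\int\langle\nabla\eta,w\rangle\le d\int\eta$$
for every nonnegative, compactly supported Lipschitz function $\eta$.

Take $\eta(x)=\mu(x)\chi(2-\|x\|/R)$ and let $R\to\infty$. Since $w$ is bounded, we obtain $\int\langle\nabla\mu,w\rangle\le d$. With $v=\nabla f+\tau\nabla\log\mu$, inequality (2) now gives
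$$\tau d\ge\mathbb E_\mu\langle v-\nabla f,w\rangle\ge\mathbb E_\mu\big[\mathcal G_\phi+\tfrac\rho2\|w\|^2+\langle v,w\rangle\big]\ge\mathbb E_\mu\mathcal G_\phi-\frac{\mathcal I(\mu)}{2\rho}.\qquad∎$$

The following lemma is proved in the appendix.

**Lemma 5 (sampling step).** Given $y_t=y$, steps 2–4 use at most $30$ evaluations in expectation. The law of their output is within total variation $T^{-2}$ of $\nu_y$.

### 3.2 Convergence for every kernel

**Theorem 6 (upper bound).** Suppose Assumptions 1–2 hold. Algorithm 1 uses at most $30T$ evaluations in expectation. For every $\rho>0$ and every $\rho$-kernel $\phi$ of $f$,
$$\mathbb E\,\mathcal G_\phi(x_{t^*})\le\tau d+\frac{5L^2\Lambda}{\rho T}\Big(\frac\Delta\tau+d\Lambda\Big).\tag{3}$$

*Proof.* We first analyze the exact chain, in which $x_{t+1}\sim\nu_{y_t}$. Let $\mu_t$ and $q_t$ be the densities of $x_t$ and $y_t$, and let $\gamma$ be the density of $\mathcal N(0,\sigma^2I)$. Define
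$$Z=\gamma*e^{-f/\tau},\qquad \mathcal F_t=\mathbb E\big[f(x_t)/\tau+\log\mu_t(x_t)\big].$$

*Total decrease of $\mathcal F_t$.* Integration by parts gives
$$\mathbb E_{\nu_y}\big\langle x-y,\ \nabla f(x)/\tau+(x-y)/\sigma^2\big\rangle=d.$$
Since $L\sigma\le\tau$, this implies $\mathbb E_{\nu_y}\|x-y\|^2\le4\sigma^2d$. Thus $\mathbb E\|x_t-x_{\rm in}\|^2\le(3t+1)^2\sigma^2d$.

Gaussians maximize entropy for a given second moment. So each $\mathcal F_t>-\infty$, and the entropy of $x_T$ exceeds that of $x_0$ by at most $d\log(3T+1)$. Also $\mathbb Ef(x_0)\le f(x_{\rm in})+\tau d$. Therefore
$$\mathcal F_0-\mathcal F_T\le\Delta/\tau+d+d\log(3T+1)\le\Delta/\tau+d\Lambda.\tag{4}$$

*Decrease in one step.* We have $\mu_{t+1}=e^{-f/\tau}p$, where $p=\gamma*(q_t/Z)$. Since $1/Z$ grows at most exponentially, $p$ is smooth and positive. Differentiating the convolution gives
$$\nabla f(x)+\tau\nabla\log\mu_{t+1}(x)=\frac{\tau}{\sigma^2}\big(\mathbb E[y_t\mid x_{t+1}=x]-x\big).\tag{5}$$

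Consider the reference density $e^{-f(x)/\tau}\gamma(y-x)=Z(y)\nu_y(x)$. The chain rule for relative entropy, applied to $(x_t,y_t)$ and then to $(x_{t+1},y_t)$, yields
$$\mathcal F_t\ \ge\ \mathbb E\log\frac{q_t(y_t)}{Z(y_t)}\ =\ \mathcal F_{t+1}+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(y_t\mid x_{t+1})\,\big\|\,\mathcal N(x_{t+1},\sigma^2I)\big).$$
A law with mean $m$ has relative entropy at least $\|m-x\|^2/(2\sigma^2)$ with respect to $\mathcal N(x,\sigma^2I)$. By (5),
$$\mathcal I(\mu_{t+1})\le\frac{2\tau^2}{\sigma^2}(\mathcal F_t-\mathcal F_{t+1})=8L^2\Lambda(\mathcal F_t-\mathcal F_{t+1}).$$

*Conclusion.* Sum over $t$ and use (4) and Lemma 4. This proves (3) for the exact chain, with $4$ in place of $5$. By Lemma 5, the exact and implemented chains can be coupled to agree with probability at least $1-1/T$. The implemented iterates have densities, so by Lemma 3 the remaining event adds at most $L^2/(2\rho T)$. ∎

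The next corollary specifies the temperature. Since $\mathcal G_\phi(x_{\rm in})\le\Delta$, only the case $\epsilon^2\le\rho\Delta$ is of interest.

**Corollary 7.** Let $\epsilon^2\le\min\{\rho\Delta,L^2\}$ and $\tau=\epsilon^2/(12\rho d)$. With a budget of
$$\tilde O\big(d\rho\Delta L^2\epsilon^{-4}\big)$$
evaluations, the output of Algorithm 1 is $\epsilon$-stationary for any given $\rho$-kernel with probability at least $2/3$. In particular, for every $Q\succeq I$ such that $f$ is $(\rho,Q)$-weakly convex, with the same probability,
$$\|\nabla f_{1/(2\rho),Q}(x_{t^*})\|^2_{Q^{-1}}\le8\epsilon^2 .$$

*Proof.* If $T\ge CdL^2\Lambda(\rho\Delta+\Lambda\epsilon^2)\epsilon^{-4}$, the right side of (3) is at most $\epsilon^2/(6\rho)$. Abort the run after $180T$ evaluations. By Markov's inequality, the abort and a gap above $\epsilon^2/\rho$ each have probability at most $1/6$. The last claim follows from (1). ∎

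**Remark 8.** The same output distribution works for all kernels. The kernel may depend arbitrarily on $f$, but not on the random output. Neither $\lambda_{\max}(Q)$ nor the Lipschitz constants of the DC components enter the bound.

**Remark 9.** A Lipschitz regularizer can be included in $F$. For a closed convex constraint set $\mathcal X$ containing $x_{\rm in}$, apply the method to $f+L\operatorname{dist}(\cdot,\mathcal X)$, which inherits every kernel of $f$. An $\epsilon$-stationary point $x$ of this function satisfies
$$f(\Pi_{\mathcal X}x)\le\min_{y\in\mathcal X}\{f(y)+D_\phi(y,x)\}+\epsilon^2/\rho,$$
where $\Pi_{\mathcal X}$ is the Euclidean projection.

## 4 Lower bound for first- and zeroth-order methods

A *first-order query* returns $F(x,\xi)$ and $\nabla F(x,\xi)$. Samples may be reused any number of times.

**Theorem 10 (lower bound).** There is an absolute constant $C_0$ with the following property. Let $\ell=\log(e^2+d\rho\Delta L^2\epsilon^{-4})$, and suppose $\min\{d,L/\epsilon,\rho\Delta/\epsilon^2\}\ge\ell^{C_0}$. Consider any randomized algorithm that makes at most
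$$\ell^{-C_0}\min\Big\{d,\frac{\sqrt d\,L}{\epsilon}\Big\}\frac{\rho\Delta L^2}{\epsilon^4}$$
first-order queries. Then there are a problem satisfying Assumptions 1–2 and a smooth, $\rho$-strongly convex $\rho$-kernel $\phi$ for which the output fails to be $\epsilon$-stationary with probability at least $1/2$.

Mirror descent would solve these instances with $O(\rho\Delta L^2\epsilon^{-4})$ queries if it were given $\phi$.

The proof needs a hard smooth problem of polylogarithmic dimension. The next lemma, proved in the appendix, builds one using the hidden-chain method of [3, 6]. For recent zeroth-order lower bounds on smooth problems, see [22, 24].

**Lemma 11 (hard smooth problem).** Let $J\ge1$ and $k\ge1024$ be integers. For some $n\le C(J+\log k)^2$, there are random smooth functions $c(\cdot,1),\dots,c(\cdot,k)$ on $\mathbb R^n$, with average $c$, such that:

(i) The derivatives of $c$ of orders one to three are bounded by $CJ^2$, and $c(0)-\inf c\le CJ2^J$. Each $c(\cdot,i)-c$ is $C\sqrt k$-Lipschitz.

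(ii) Any algorithm making at most $2^Jk/2048$ first-order queries $(z,i)$ outputs a point with $\|\nabla c\|\ge1/2$ with probability at least $3/4$.

The main step is to add variables that turn each short descent direction of $c$ into a long straight one. The long directions run through a hidden subspace. They make the gap large, but an algorithm cannot find them.

**Lemma 12 (lifting).** Let $M\ge1$ and $R\ge W\ge100$. Let $c:\mathbb R^n\to\mathbb R$ be smooth and bounded below, with derivatives of orders one to three bounded by $M/2$. Let $U\in\mathbb R^{(d-n)\times n}$ have orthonormal columns, and put
$$\mathcal V=\{(z,\zeta)\in\mathbb R^n\times\mathbb R^{d-n}:\ \|U^\top\zeta\|\le\|\zeta\|/(CMR)\}.$$
There are smooth functions $f$ and $\phi$ on $\mathbb R^d$ such that:

(i) Both $\phi$ and $f+\phi$ are $1/(RW)$-strongly convex. The function $f$ is $C(M^4+W)$-Lipschitz, and $f(0)-\inf f\le c(0)-\inf c+RW+CM^2$.

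(ii) On $\mathcal V$, the value and gradient of $f$ equal those of $f_0(z,\zeta)=c(z)+W\sqrt{R^2+\|\zeta\|^2}$.

(iii) If $(z,\zeta)\in\mathcal V$ and $\|\nabla c(z)\|\ge1/2$, then $\mathcal G_\phi(z,\zeta)\ge RW/(CM)$.

*Proof.* Put $K=\sqrt{RW}$, $\omega=\sqrt{W/R}$, $\delta=1/(C_2M)$ and $\kappa=\delta/K$. The constant $C_2\ge1$ is fixed in Step 4, and the bounds written with $C$ in Steps 1–3 do not depend on it. We use the linear coordinates
$$s=U^\top\zeta,\qquad u=\omega(\zeta-Us),\qquad y=z-s,$$
and write $r=\sqrt{K^2+\|u\|^2}$. Then $f_0=c(y+s)+K\sqrt{r^2+\omega^2\|s\|^2}$. Taking the constant in the definition of $\mathcal V$ to be at least $2C_2$ ensures that $\|s\|\le\kappa r$ on $\mathcal V$. A *partial Hessian* is a Hessian in $(s,u)$ at fixed $y$.

*Step 1: the function.* For $\|p\|<1$, let $H_p(s)=a(s+o)-a(o)$, where $o=p/\sqrt{1-\|p\|^2}$. This function is convex, 1-Lipschitz and 1-smooth. It satisfies $H_p(0)=0$, $\nabla H_p(0)=p$ and $H_p(s)\ge\|s\|-2a(o)$.

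With $g=\nabla c(y)$, define
$$e=-g/\|g\|,\qquad \vartheta=(M+\tfrac18)\chi(8\|g\|-2),\qquad p_+=\frac{g+\vartheta e}{M},\qquad p_-=\frac{\vartheta e}{M+\frac14}.$$
Since $\vartheta=0$ when $\|g\|\le1/4$, both $p_\pm$ are smooth in $y$ and have norm at most $1-1/(10M)$. Set
$$\Psi_+=MH_{p_+}(s),\qquad\Psi_-=(M+\tfrac14)H_{p_-}(s),$$
$$f_1=c(y)+\Psi_+-\Psi_-+\sqrt{K^2r^2+\|s\|^2},$$
$$f=(1-\theta)f_0+\theta f_1,\qquad \theta=\chi\Big(\frac{\|s\|^2}{\kappa^2r^2}-1\Big).$$
Both $\theta$ and $\nabla\theta$ vanish when $\|s\|\le\kappa r$, which proves (ii). Also $f=f_1$ when $\|s\|\ge2\kappa r$.

*Step 2: bounds on $f$.* The vectors $o$ associated with $p_\pm$ have norm at most $C\sqrt M$, and their derivatives in $g$ are at most $CM^{3/2}$. Hence $\Psi_+-\Psi_-\ge-\|s\|/4-CM^2$, and so $f\ge\inf c-CM^2$. Since $f(0)=c(0)+RW$, the initial gap is as claimed. The same bounds show that $f_0$ and $f_1$ are $C(M^4+W)$-Lipschitz in $(z,\zeta)$.

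The partial Hessians of $f_0$ and $f_1$ are bounded by $CM$. The difference $E=f_0-f_1$ and its gradient vanish at $s=0$, because $Mp_+-(M+\frac14)p_-=g$. Therefore
$$|E|\le CM\|s\|^2,\qquad\|\nabla_{s,u}E\|\le CM\|s\|,\qquad |E|\le C(M^4+W)\|s\|.\tag{6}$$
Moreover, $\|\nabla\theta\|\le C/\|s\|$ and $\|\nabla^2\theta\|\le C/\|s\|^2$. The product rule gives the Lipschitz bound in (i). It also shows that the partial Hessian of $f$ is bounded by $CM$ everywhere.

Finally, $\nabla\theta$ is bounded because it vanishes when $\|s\|\le\delta$. So all second derivatives of $f$ and $\Psi_-$ that involve $y$ are bounded on $\mathbb R^d$.

*Step 3: the kernel.* Let $b=\|(\kappa K,\kappa u,s)\|=\sqrt{\kappa^2r^2+\|s\|^2}$. The function
$$\Omega(s,u)=(r+\kappa b)^2+\|u\|^2$$
is convex, and $\|\nabla_s\Omega\|\le2\kappa(2r+\kappa\|s\|)$.

Consider the region $\|s\|\le2\kappa r$. Direct differentiation gives $\|\nabla^2_{uu}\Omega\|\le C$ there. For a lower bound, let $\Pi$ project onto the orthogonal complement of $(\kappa K,\kappa u,s)$. In this region $b\le\sqrt5\,\kappa r$ and $\|\Pi(0,0,\dot s)\|^2\ge\|\dot s\|^2/5$. The second derivative of $\Omega$ in the direction $(\dot s,\dot u)$ is therefore at least
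$$\frac{2\kappa r}{b}\|\Pi(0,\kappa\dot u,\dot s)\|^2+2\|\dot u\|^2\ \ge\ \frac12\Big(\frac{\|\dot s\|^2}{10}-\|\dot u\|^2\Big)+2\|\dot u\|^2\ \ge\ \frac{\|\dot s\|^2+\|\dot u\|^2}{20}.$$

Outside this region, $f+\Psi_-=f_1+\Psi_-$ has a positive semidefinite partial Hessian. Thus, for a large absolute constant $C_1$, the function $f+\Psi_-+C_1M\Omega$ is convex in $(s,u)$ for every $y$. So is $\Psi_-+C_1M\Omega$. Define
$$\phi=\Psi_-+C_1M\Omega+2K^{-2}\|\zeta\|^2+\Gamma\|y\|^2 .$$
The second derivatives involving $y$ are bounded. By Young's inequality, for $\Gamma$ large enough the Hessian forms of both $\phi$ and $f+\phi$ are at least
$$K^{-2}(2\|\dot y\|^2+3\|\dot\zeta\|^2)\ge K^{-2}(\|\dot z\|^2+\|\dot\zeta\|^2).$$
This completes (i).

*Step 4: the gap.* Let $x=(z,\zeta)$ be as in (iii). For every $x'$ we have $\mathcal G_\phi(x)\ge f(x)-f(x')-D_\phi(x',x)$. We choose $x'$ with the same $y$ as $x$, so $\Gamma$ plays no role.

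Suppose first that $r\ge2K$. Move $u$ a distance $t\le K$ toward the origin. The initial slope of $f$ is $-K\|u\|/\sqrt{r^2+\omega^2\|s\|^2}\le-K/2$. The segment stays in the region $\|s\|\le2\kappa r$, and $K\omega=W\ge1$. So the second derivative of $f+\phi$ along it is at most $CM$. Hence $\mathcal G_\phi(x)\ge Kt/2-CMt^2$, and optimizing $t$ gives (iii).

Suppose now that $r\le2K$, so $\|s\|\le2\delta$. For $C_2\ge8$ we have $\|g\|\ge3/8$, and thus $\vartheta=M+\frac18$. Replace $s$ by $s+te$, where $t=K^2/128$. Then $f(x')=f_1(x')$, while $f(x)\ge f_1(x)-CM\delta^2$ by (6). The terms of $f_1(x')-f_1(x)+D_\phi(x',x)$ are bounded as follows.

- The terms containing $\Psi_\pm$ sum to $\Psi_+(x')-\Psi_+(x)-t\langle\nabla_s\Psi_-(x),e\rangle$, which is at most $Mt-(M+\frac18-3M\delta)t$.
- Along the segment, $\|\nabla_s\Omega\|\le6\kappa r\le12\delta$. So $\Omega$ contributes at most $24C_1M\delta t$.
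- The square root in $f_1$ and the term $2K^{-2}\|\zeta\|^2$ each contribute at most $2t^2/K^2$.

For $C_2$ large enough, we conclude that
$$\mathcal G_\phi(x)\ge\frac t{16}-\frac{4t^2}{K^2}-1=\frac{K^2}{4096}-1\ge\frac{K^2}{8192}.\qquad∎$$

*Proof of Theorem 10.* Let $A=\ell^{C_3}$, where $C_3$ is a large absolute constant, and take $C_0$ much larger than $C_3$. Set
$$R=\frac{\sqrt d}{A},\qquad W=\frac{\min\{\sqrt d,L/\epsilon\}}{A},\qquad k=\Big\lfloor\frac{L^2}{A^2\epsilon^2}\Big\rfloor,\qquad J=\Big\lfloor\log_2\frac{RW\rho\Delta}{A\epsilon^2}\Big\rfloor .$$
Then $J+\log k\le3\ell$, and the query budget is at most $2^Jk/2048$. Draw $c$ from Lemma 11, so that $n\le C\ell^2$ and we may take $M=C\ell^2$. Draw $U$ uniformly and independently, and let $f,\phi$ be given by Lemma 12. Put $F(x,i)=f(x)+c(z,i)-c(z)$, with $i$ uniform on $\{1,\dots,k\}$, and take $x_{\rm in}=0$.

Run the algorithm with replies computed from $c(z,i)+W\sqrt{R^2+\|\zeta\|^2}$. By Lemma 11, its output satisfies $\|\nabla c(z)\|\ge1/2$ with probability at least $3/4$.

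This run is independent of $U$. Apply concentration on the sphere to each column of $U$. Each query, and the output, then lies outside $\mathcal V$ with probability at most $2n\exp(-A^2/(CM^2n))$. There are at most $e^\ell$ such points, so all of them lie in $\mathcal V$ with probability at least $3/4$. On that event, the run coincides with the run on $F$. Averaging over $(c,U)$ gives a fixed instance on which $\mathcal G_\phi\ge RW/(CM)$ with probability at least $1/2$.

It remains to rescale. Let $\beta=C_4\sqrt M\,\epsilon$, and replace $F(x,i)$ by
$$\frac{\beta^2}{\rho RW}\,F\Big(\frac{\rho RW}{\beta}\,x,\ i\Big).$$
Rescale $\phi$ in the same way. The strong convexity constants become $\rho$. The gap becomes at least $\beta^2/(CM\rho)$, which exceeds $\epsilon^2/\rho$ for a large constant $C_4$. The Lipschitz constant is at most $C\beta(M^4+W+\sqrt k)\le L$. The initial objective gap is at most
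$$\frac{C\beta^2J}{A\epsilon^2}\,\Delta+\frac{CM^2\beta^2}{\rho}\le\Delta.\qquad∎$$

## 5 Conclusion

Noisy function values suffice to reach stationarity for any scaled Moreau envelope, Bregman envelope or DC decomposition, without knowing which one applies. The cost is $\tilde O(d\rho\Delta L^2\epsilon^{-4})$. Under the conditions of Theorem 10, this is optimal up to logarithms for $d\le L^2/\epsilon^2$, even when gradients are available.

Two questions remain. For larger $d$, our upper and lower bounds differ by a factor $\sqrt d\,\epsilon/L$. Also, the kernels in the lower bound are not quadratic, so the first-order complexity for an unknown quadratic metric is not settled here.

## Appendix

### Proof of Lemma 5

Let $Y=[F(z_1,\xi_1)-F(z,\xi_1)]/\tau$ be an unclipped difference. Put $m(z)=\mathbb E[Y\mid z]$ and $\tilde m(z)=\mathbb E[V_1\mid z]$. By the Poisson generating function, $z$ is accepted with probability $e^{\tilde m(z)-1}\ge e^{-2}$. A trial costs four evaluations on average, so the total expected cost is at most $4e^2<30$.

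Relative to $\mathcal N(y,\sigma^2I)$, the accepted point has density proportional to $e^{\tilde m}$, and $\nu_y$ has density proportional to $e^m$. We have $\mathbb Ee^m\ge1$, $\tilde m\le1$ and $|m-\tilde m|\le\mathbb E[(|Y|-1)_+\mid z]$. By Jensen's inequality, the total variation distance is at most
$$\mathbb E|e^m-e^{\tilde m}|\le e\,\mathbb E\big[e^{(|Y|-1)_+}-1\big]\le e\,\mathbb E\,e^{2\Lambda(|Y|-1)} .$$
For fixed $\xi_1$, the variable $Y$ is a centered, $(2\Lambda)^{-1/2}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives $\mathbb Ee^{\pm2\Lambda Y}\le e^{\Lambda}$. The distance is therefore at most $2e^{1-\Lambda}\le T^{-2}$. ∎

### Proof of Lemma 11

*Construction.* Let $m=\lceil C(J+\log k)\rceil$ and $z=(z_0,\dots,z_J)\in(\mathbb R^m)^{J+1}$. Take a complete binary tree of height $J$. Order its nodes recursively as left subtree, root, right subtree. The successor $\lambda^+$ of a leaf $\lambda$, other than the last leaf, is then the ancestor at which the path to $\lambda$ last turns left.

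Draw the following data independently.

- An internal node $\nu$ of height $j$ receives a uniform unit vector $w_\nu$. Put $t_\nu=\langle w_\nu,z_j\rangle-a(z_j)/2$ and $\theta_\nu=\chi(2^{-j}t_\nu-1)$.
- A leaf $\lambda$ receives $v_{\lambda,1},\dots,v_{\lambda,k}\sim\mathcal N(0,\frac kmI)$, with average $v_\lambda$. Put $t_\lambda=\langle v_\lambda,\hat z_0\rangle-\frac18$.

We say that $z$ *opens* a node if the corresponding $t$ is positive. Let
$$P_j(t)=4\int_{-\infty}^t\chi(s+5)\big(1-\chi(s-2^{j+1})\big)\,ds,\qquad B_j=(28+20j)2^j .$$
For $j\ge1$, we have $0\le P_j\le20\cdot2^j$ and $0\le P_j'\le4$, with $P_j'=4$ on $[-4,2^{j+1}]$. The function $S=(1-\chi)P_j$ does not depend on $j$. It takes values in $[0,24]$ and vanishes on $[1,\infty)$.

For a leaf $\lambda$, and for a node $\nu$ of height $j$ with left child $\nu'$ and right child $\nu''$, define
$$c_\lambda=-t_\lambda-\chi(8t_\lambda)S(t_{\lambda^+}),$$
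$$c_\nu=(1-\theta_\nu)c_{\nu'}+\theta_\nu(c_{\nu''}-B_{j-1})-\chi(t_\nu)P_j(t_\nu).$$
The second term of $c_\lambda$ is omitted for the last leaf. Set $c=c_{\rm root}+\sum_{j=0}^Ja(z_j)$. Define $c(\cdot,i)$ in the same way, with $v_{\lambda,i}$ in place of $v_\lambda$ in the first term of each $c_\lambda$ only. The recursion is affine in these terms, so the functions $c(\cdot,i)$ average to $c$.

*Bounds.* With probability at least $0.9$, all leaves satisfy $\frac78\le\|v_\lambda\|^2\le2$ and $\|v_{\lambda,i}\|^2\le2k$. Call this the good event, and assume it for now.

By induction, $c_\nu$ takes values in $[2-B_j,2]$ at height $j$. Hence $c(0)-\inf c\le B_J$ and $c_{\nu''}-B_{j-1}\le c_{\nu'}$.

The derivatives of $\theta_\nu$ of orders one to three are at most $C2^{-j}$. Let $M_j$ be the largest norm of these derivatives for the functions $c_\nu$ of height $j$. Then $M_0\le C$ and $M_j\le(1+C2^{-j})M_{j-1}+Cj$, so $M_J\le CJ^2$.

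The difference $c(\cdot,i)-c$ is built by convex combinations from leaf functions whose values and gradients are at most $C\sqrt k$. Height $j$ adds at most $C2^{-j}\sqrt k$ to its Lipschitz constant. This proves (i).

*The gradient is large unless the last leaf is opened.* Walk down from the root. At a node of height $j$, go left if $t_\nu\le2^j$, go right if $t_\nu\ge2^{j+1}$, and stop otherwise. At every node passed, $\theta_\nu\in\{0,1\}$ and $\nabla\theta_\nu=0$. The discarded subtrees therefore do not affect $\nabla c$. There are three cases.

1. The walk stops at an internal node $\nu$ of height $j$. Here $S(t_\nu)$ vanishes locally and $c_{\nu''}-B_{j-1}\le c_{\nu'}$. So, for some $b\ge4$,
$$\nabla_{z_j}c=\hat z_j-b(w_\nu-\hat z_j/2).\tag{7}$$
The inner product of this vector with $w_\nu$ is at most $1-b/2\le-1$.

2. The walk reaches a leaf $\lambda$, other than the last, with $t_\lambda\ge1/8$. Let $\nu=\lambda^+$ have height $j$, so that $t_\nu\le2^j$. Since $\chi P_j+S=P_j$, formula (7) holds with $b=P_j'(t_\nu)$. If $t_\nu\ge-4$, then $b=4$ and we conclude as in case 1. Otherwise $a(z_j)\ge8/3$ and $\langle w_\nu,\hat z_j\rangle\le1/2$. The inner product of (7) with $\hat z_j$ is then at least $1-3/a(z_j)^2>1/2$.

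3. The walk reaches a leaf with $\alpha=\langle v_\lambda,\hat z_0\rangle\le1/4$. Put $\eta=a(z_0)^{-2}\in(0,1]$. Then $\nabla_{z_0}c=\hat z_0-b(v_\lambda-\alpha\hat z_0)$ for some $b\ge\sqrt\eta$, and
$$\|\nabla_{z_0}c\|^2=1-\eta-2b\alpha\eta+b^2\|v_\lambda-\alpha\hat z_0\|^2 .$$
If $\alpha\ge0$, then $\|v_\lambda-\alpha\hat z_0\|^2\ge3/4$ and $2b\alpha\eta\le b^2/2$. The right side is thus at least $1-\eta+b^2/4\ge1/4$. If $\alpha<0$, then $\|v_\lambda-\alpha\hat z_0\|\ge\eta\|v_\lambda\|$, and the right side is at least $1-\eta+\frac78\eta^3\ge1/4$.

Thus $\|\nabla c(z)\|\ge1/2$ unless $z$ opens the last leaf.

*The last leaf is not opened.* We return to the unconditioned distribution. Suppose $z$ opens neither the leaf $\lambda$ nor any later node. Then the factors $\chi$ of these nodes vanish, together with their gradients. Following the recursion along the path to $\lambda$, we see that the reply to $(z,i)$ depends only on the data of nodes before $\lambda$ and on $v_{\lambda,i}$.

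Fix the algorithm's random seed. Split its queries into $2^J$ consecutive blocks of length $k_0=\lfloor k/1024\rfloor$, one block per leaf, and append the output to the last block. Define an auxiliary run that answers each query in block $\lambda$ as though it opened no node from $\lambda$ onward.

In this run, a query in block $\lambda$ is independent of all nodes after $\lambda$. It opens each of them with probability at most $e^{-m/C}$.

The query also depends on at most $k_0$ of the vectors $v_{\lambda,i}$. Listed in order of first request, these are independent Gaussians. So their contribution to $v_\lambda$ has norm at most $2\sqrt{k_0/k}\le1/16$, except with probability $ke^{-m/C}$. Given the past, the contribution of the other vectors to $\langle v_\lambda,\hat z_0\rangle$ is a centered Gaussian of variance at most $1/m$. It exceeds $1/16$ with probability at most $e^{-m/C}$.

By a union bound and the choice of $m$, with probability at least $0.9$ no point in any block opens that block's leaf or a later node. The auxiliary and true runs then coincide, and the output does not open the last leaf. Conditioning the distribution on the good event gives both (i) and (ii). ∎
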